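# Greedy Routing in Directed Graphs Needs a Restart under Random-Order Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy algorithms for virtual circuit routing in directed graphs when requests arrive in uniformly random order. Such an algorithm routes each request so as to minimize a potential $\sum_e f(\ell_e)$ of the edge loads. With a suitable convex $f$ and one restart halfway through the input, it is known to be $O(\log n/\log\log n)$-competitive for congestion. We ask whether the restart is necessary.

We show that it is. For every increasing convex $f$, there is an instance with loads in $\{0,1\}$ and optimum 1 on which the algorithm without restart has congestion $\Omega(\log n)$ for almost all orders. For exponential, $\ell_p$ and smoothed $\ell_p$ potentials, unit demands suffice. We also determine how late the restart may come. With deterministic loads and a restart when a fraction $\delta\le 1/2$ of the requests remains, the best ratio over all $f$ is $\Theta\big(\log n/\log(4+\log n/\log(1/\delta))\big)$.

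**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Congestion Minimization, Random Order, Greedy Algorithms, Lower Bounds

## 1 Introduction

A standard way to route connections online is to price each link according to its load and to send each request along a cheapest path. In adversarial order this method is $O(\log n)$-competitive for congestion, which is optimal [1]. In random order, Thang [15] obtained the ratio $O(\log n/\log\log n)$ with one modification, taken from Molinaro [14]: after half of the requests, the algorithm forgets all loads.

The forgotten traffic is still in the network, so this step discards accurate information. It is also used at only one point of the analysis. One may therefore suspect that it is an artifact of the proof.

**Virtual Circuit Routing.** We are given a simple directed graph with $n$ vertices and $m$ edges, and $k$ requests that arrive in uniformly random order. Request $i$ has an origin, a destination and a load $X_{i,e}\ge0$ for each edge $e$. On arrival it is irrevocably assigned a simple path, and it adds $X_{i,e}$ to the load $\ell_e$ of each edge of that path. The objective is the expected *congestion* $\|\boldsymbol\ell\|_\infty$, or more generally the expected norm $\|\boldsymbol\ell\|_p$. An instance has *unit demands* if all $X_{i,e}$ equal 1.

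Our loads are deterministic, which is a special case of the stochastic model of [15]. Our lower-bound instances satisfy the assumptions made there: loads lie in $[0,1]$ and the optimum is at least 1.

**Greedy algorithms.** A *potential* is a strictly increasing convex function $f$ on $[0,\infty)$. It may depend on $n$ and $m$. The greedy rule gives request $i$ a path $P$ of minimum *cost*
$$\sum_{e\in P}\big(f(\ell_e+X_{i,e})-f(\ell_e)\big),$$
with ties broken arbitrarily. For $\delta\in[0,1/2]$, the algorithm $\mathrm{Greedy}_\delta(f)$ applies this rule to the first $\lfloor(1-\delta)k\rfloor$ requests. It then resets the loads used in the rule to zero and continues. Thus $\mathrm{Greedy}_0(f)$ never restarts. The algorithm of [15] is $\mathrm{Greedy}_{1/2}(f)$ for a smoothed $\ell_p$ potential $f(x)=(\theta+x)^p$.

### 1.1 Our Contribution and Approach

Define
$$R(p,\delta)=\frac{p}{\ln\big(4+p/\ln(1/\delta)\big)},\qquad R(p,0)=\frac p{\ln 4}.$$

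- For every potential $f$ and every $\delta\in[0,1/2]$, the ratio of $\mathrm{Greedy}_\delta(f)$ for congestion is $\Omega(R(\ln n,\delta))$, even in acyclic graphs with loads in $\{0,1\}$ (Theorem 9). Without a restart this is $\Omega(\log n)$, so random order gives no asymptotic advantage over adversarial order.
- The same bound holds with unit demands, in directed graphs with cycles, for a class of *regular* potentials (Theorem 6). The class contains all functions $e^{\kappa x}$ and $(\theta+x)^p$. In particular, no choice of parameters lets the algorithm of [15] drop its restart.
- For deterministic loads, $f(x)=x^{\ln n}$ matches the bound for all $\delta$ at once. For the $\ell_p$ objective, $\mathrm{Greedy}_\delta(x^p)$ has ratio $\Theta(R(p,\delta))$. This is $\Theta(p)$ without a restart and $\Theta(p/\log p)$ with a restart at the midpoint (Theorem 11).

The bounds also separate sampling with and without replacement, for the same algorithm on the same requests (Corollary 12).

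An adversary defeats greedy by loading exactly those edges that future requests will need. In random order the instance is fixed before the future is drawn. Our construction makes the algorithm itself keep track of which requests are still to come.

Every request owns a small gadget that contains its optimal path. While the owner is absent, greedy traffic crosses the gadget wastefully and its load grows quickly. When the owner arrives and takes its optimal path, that single unit of load puts the gadget permanently into a slower regime. The potential therefore concentrates on the optimal paths of the remaining requests. Some of these requests find their own paths too expensive and supply the next round of crossing traffic. Each round uses up only a constant fraction of the remaining requests, so there are $\Omega(\log n)$ rounds. A restart erases this record.

### 1.2 Further Related Works

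The $O(p)$ ratio of the $\ell_p$ greedy algorithm in adversarial order is due to Awerbuch et al. [2]; see also [8]. Restarts were used in random order by Gupta and Molinaro [12] and by Molinaro [14], whose guarantees have additive terms depending on $m$. Im et al. [13] use a restart to obtain $O(\log m/\log\log m)$ on $m$ unrelated machines, and note that their analysis gains a logarithmic term without it. Our upper bound is a short refinement of these arguments. Offline routing in directed graphs is hard to approximate within $\Omega(\log n/\log\log n)$ under a complexity assumption [9].

For unit jobs, the known lower bounds on greedy do not distinguish the two versions. When the edges of a tree are oriented in random order, greedy without restart has worst-case expected load $\Theta(\log n/\log\log n)$ [7]; see also [13], and [5] for independent arrivals. The closest result to ours is by Ayvazo and Cohen [3, Section 2.4]. They report that on unrelated machines, a greedy rule weighing processing time against load can reach load $\Omega(\log m)$ in random order with optimum 1. As described there, the example concerns a particular rule and exploits unequal processing times. Our bounds cover unit demands in Theorem 6, all convex potentials in Theorem 9, and every restart fraction $\delta\le1/2$ in both.

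Potential-based algorithms for independent arrivals were analyzed by Devanur et al. [10]. In online learning, Bernasconi et al. [6] show that algorithms for independent samples can fail in random order. Our constructions borrow geometrically shrinking blocks from the classical adversarial lower bounds [1, 4]. The two regimes of our gadget resemble the bistability of alternative routing in loss networks [11].

## 2 Preliminaries

For integers $x\ge0$, let $w(x)=f(x+1)-f(x)$. This function is positive and nondecreasing. Call $f$ *regular* if there is $H_0\in\{0,1,\dots,\infty\}$ such that $w(x+1)/w(x)$ is at least 16 for $x<H_0$ and at most 16 for $x\ge H_0$.

The ratio $w(x+1)/w(x)$ is a weighted average of $f'(y+1)/f'(y)$ over $y\in[x,x+1]$. It is therefore nonincreasing for $f(x)=e^{\kappa x}$ with $\kappa>0$, and for $f(x)=(\theta+x)^p$ with $\theta\ge0$ and $p\ge1$. All these potentials are regular.

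**Windows and pools.** We generate the order by giving the requests independent uniform arrival times in $(0,1)$. For a parameter $\eta\in(0,1/4]$, put
$$q=1-\eta,\qquad M=24/\eta,\qquad \Lambda=\lceil 2^{15}/\eta\rceil .$$
*Window* $t\ge1$ is the interval $(1-q^{t-1},1-q^t]$. Let $W_j$ be the window of request $j$, so that $\mathbb P[W_j\ge t]=q^{t-1}$. We will use the estimate
$$M\sum_{i\ge1}(4/\Lambda)^i\le 8M/\Lambda<1/170. \tag{1}$$

A *pool of rank* $r\ge1$ is a set of $K_r=\lceil q^{2-r}/2\rceil$ requests. Note that $K_1=K_2=1$ and $K_r\le q^{1-r}$. The pool is *good* if both of the following hold.

1. One of its requests, the *leader*, arrives in window $r$, and all others arrive in windows at most $r-2$.
2. For every $1\le t<r$, we have $\sum_j 2^{-(t-W_j)^+}\le M4^{r-t}$, where the sum is over the pool.

▶ **Lemma 1.** *A pool is good with probability at least $\eta/8$.*

**Proof.** The first condition has probability $K_r\eta q^{r-1}(1-q^{r-2})^{K_r-1}$, where the last factor is 1 if $K_r=1$. Since $(K_r-1)q^{r-2}\le1/2$, this is at least $\eta q/4\ge3\eta/16$. Next,
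$$\mathbb E\,2^{-(t-W_j)^+}\le\sum_{g\ge0}2^{-g}q^{t-g-1}\le3q^{t-1}.$$
So the sum in the second condition has mean at most $3(4/3)^{r-t}$. By Markov's inequality, that condition fails with probability at most $(3/M)\sum_{i\ge1}3^{-i}=\eta/16$. ◀

It is enough to build instances on which greedy fails with small probability.

▶ **Lemma 2.** *Let $C\ge2$ and let $f$ be a potential. Suppose that for all integers $B\ge1$ and all $\eta\in(0,1/4]$ there is an instance with these properties:*

- *it has at most $\eta^{-CB}$ vertices and edges, and optimal congestion 1;*
- *on a set of arrival times of probability at least $\eta^{CB}$, $\mathrm{Greedy}_0(f)$ puts load at least $B$ on some edge by the end of window $2B$, however ties are broken.*

*Then for all large $n$ and all $\delta\in[0,1/2]$, there is an instance with $n$ vertices, $n$ edges and optimum 1 on which $\mathrm{Greedy}_\delta(f)$ has congestion $\Omega(R(\ln n,\delta))$ with probability $1-o(1)$. It consists of disjoint copies of one of the given instances and an unused acyclic component. The asymptotic terms depend only on $C$.*

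**Proof.** Set $1/\eta=4+\ln n/\ln(1/\delta)$, with $\eta=1/4$ if $\delta=0$, and set
$$B=\Big\lfloor\frac{\ln n}{4C\ln(1/\eta)}\Big\rfloor=\Omega(R(\ln n,\delta)).$$
Then $\eta^{-CB}\le n^{1/4}$. Take $N=\lfloor n^{3/4}/2\rfloor$ copies, and pad the graph to the required size. The greedy rule acts separately on each copy. With probability at least $1-\exp(-Nn^{-1/4})$, the arrival times of some copy lie in the given set.

It remains to check that no restart occurs before the end of window $2B$. This is clear if $\delta=0$. Otherwise, $B\le(\ln n)/8$ gives
$$q^{2B}\ge e^{-4\eta B}\ge\max\{\sqrt\delta,\,n^{-1/8}\}.$$
The number of requests arriving after window $2B$ is binomial with mean $kq^{2B}$. This mean is at least $\sqrt2\,\delta k$ and at least $Nn^{-1/8}$. By Chebyshev's inequality, the number is at least $\delta k$ with probability $1-o(1)$. ◀

## 3 A Lower Bound for Unit Demands

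Fix a regular potential, $B$ and $\eta$. Let $H=\min\{H_0,B\}$ and $L=\max\{2H-1,0\}$. Then
$$w(x+1)\ge16\,w(x)\quad(0\le x<H),\qquad w(B)\le16^Bw(H). \tag{2}$$
The first $L$ windows will raise some loads to $H$, and one more window will produce load $B$.

### Construction

**Cells.** The network is a row of *cells*, numbered from west to east. Cell $i$ has private inner vertices, a west boundary $\{u_{i-1},v_{i-1}\}$ and an east boundary $\{u_i,v_i\}$. Its edges meet these boundaries only by leaving $u_{i-1}$ or $v_i$, or by entering $u_i$ or $v_{i-1}$. An *eastbound crossing* is a simple path inside the cell from $u_{i-1}$ to $u_i$. A *westbound crossing* is one from $v_i$ to $v_{i-1}$. There are two kinds of cells.

**Switches.** A *switch of size* $\mu\ge5$ contains four disjoint directed paths, called *resources*. Resources $a,b$ have $3\mu$ edges each, and $c,d$ have $\mu$ edges each. They are joined by the following single edges, called *connectors*, which enter a resource at its first vertex and leave it at its last:
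$$u_{i-1}\to a,b,c;\qquad c\to d;\qquad a,b,d\to u_i;$$
$$v_i\to c,d,a;\qquad a\to b;\qquad c,d,b\to v_{i-1}.$$
The eastbound crossings are $a$, $b$, $cd$ and $ab$. The westbound crossings are $c$, $d$, $ab$ and $cd$.

For each direction, the *near pair* is the pair whose resources can be used singly: $a,b$ eastbound and $c,d$ westbound. The other pair is the *far pair*. A crossing is *short* if it uses one near resource, and *long* if it uses the far pair.

**Tolls.** For odd $r$, the *toll cell* $T_r$ consists of:

- an edge $u_{i-1}\to u_i$;
- a *toll path* of $4\mu_r$ edges from $v_i$ to an inner vertex $y$, with $\mu_r$ defined below;
- an edge $y\to v_{i-1}$ and a *turn edge* $y\to u_i$.

Only the westbound crossing uses the toll path, and neither crossing uses the turn edge. For even $r$, take the mirror image, exchanging east with west and $u$ with $v$.

**Classes.** There are $L+1$ classes of requests. For $r\le L$, class $r$ is a pool of rank $r$. Class $L+1$ has $K=\lceil8B/(\eta q^L)\rceil$ requests. Put
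$$\mu_{L+1}=5\cdot16^B,\qquad \mu_r=\Lambda^{L+1-r}K\mu_{L+1}\quad(r\le L).$$
Each request of class $r$ owns a switch of size $\mu_r$. Let $G_r$ be a row formed by these switches.

Define nested rows, starting from $I_L=G_{L+1}$. For $t=L,\dots,1$, obtain $I_{t-1}$ from $I_t$ by appending first $T_{t+1}$ (omitted when $t=L$) and then $G_t$. Append them at the east end if $t$ is odd, and at the west end if $t$ is even. The full row is $I_0$, which has the form
$$G_2\;T_3\;G_4\;T_5\;\cdots\;G_5\;T_4\;G_3\;T_2\;G_1 .$$
Thus $I_t$ consists of the $G_r$ with $r>t$ and the $T_r$ with $t+2\le r\le L$.

For odd $t$, let $z_t$ be the $u$-vertex at the east end of $I_t$. For even $t\ge2$, let $z_t$ be the $v$-vertex at the west end of $I_t$. Let $z_0$ be the $u$-vertex at the west end of $I_1$. For $2\le t\le L$, the cell $T_t$ is adjacent to $I_t$, and its toll path starts at $z_{t-1}$.

**Terminals.** Each request has a private origin with no incoming edges and a private destination with no outgoing edges. Its *home resource* is resource $a$ of its switch if its class is odd, and resource $c$ otherwise. Join the origin to the first vertex of this resource, and its last vertex to the destination. The resulting path is the *home route*. Home routes are edge-disjoint, so the optimum is 1.

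For class $t\le L$, also join each origin to $z_{t-1}$ and join $z_t$ to each destination. Finally, add one new edge $e^*$ outside the row. Join each origin of class $L+1$ to its tail, and its head to each destination of that class.

### Analysis

▶ **Lemma 3.** *Let $t\le L$. Suppose that an initially empty switch of size $\mu$ receives cheapest crossings at steps $1,\dots,t$, eastbound at odd steps and westbound at even steps. Suppose that its only other load is at most one extra unit, placed on $a$ or $c$ outside these steps. Let $g$ be the number of these steps that follow the extra unit, with $g=0$ if there is none. Then all crossings before the extra unit are long, and the crossing at step $t$ costs at most*
$$56\cdot2^{-g}\mu\,w(\lfloor t/2\rfloor).$$

**Proof.** All edges of a resource have the same load, and the load of a connector is at most that of any resource attached to it. Using both near resources costs more than using the less loaded one, so only short and long crossings matter.

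Consider such a crossing, and let $x$ be the largest load of its resources. If it uses the pair $c,d$, its cost lies between $\mu w(x)$ and $(2\mu+3)w(x)$. If it uses the pair $a,b$, its cost lies between $3\mu w(x)$ and $7\mu w(x)$.

Give a resource of load $x$ the *height* $2x$ if it is $c$ or $d$, and $2x+1$ if it is $a$ or $b$. The height of a crossing is the largest height of its resources. By (2) and $2\mu+3<3\mu$, a crossing of height less than $2H$ is strictly cheaper than any crossing of greater height.

Describe the state before step $s$ by the heights of the two unordered pairs, written (far | near), with $s-1$ subtracted from every entry. To obtain the next state, add 2 to the resources used, exchange the pairs and subtract 1 throughout. Choosing a crossing of least height gives the following transitions.

| State | Crossing | Its height minus $(s-1)$ | Next state |
|---|---|---|---|
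| $S_0=(0,0\mid1,1)$ | long | $0$ | $S_0$ |
| $S_1=(0,0\mid1,3)$ | long | $0$ | $S_2$ |
| $S_2=(0,2\mid1,1)$ | short | $1$ | $S_3$ |
| $S_3=(0,2\mid-1,1)$ | short | $-1$ | $S_4$ |
| $S_4=(0,0\mid-1,1)$ | short | $-1$ | $S_5$ |
| $S_5=(0,0\mid-1,-1)$ | short | $-1$ | $S_2-2$ |

Here $S_2-2$ is $S_2$ with 2 subtracted from every entry. Such a shift does not change the choices. Every chosen height is at most $s\le L<2H$, so the table does describe the cheapest crossings.

The initial state is $S_0$, and the extra unit turns $S_0$ into $S_1$ or $S_2$. By the table, the crossing at step $t$ has height at most $t-2\lfloor g/4\rfloor$. Its resources therefore have load at most $\lfloor t/2\rfloor-\lfloor g/4\rfloor$. By (2), it costs at most $7\mu\,16^{-\lfloor g/4\rfloor}w(\lfloor t/2\rfloor)$. Finally, $16^{-\lfloor g/4\rfloor}\le8\cdot2^{-g}$. ◀

A *tour* for a request of class $t\le L$ goes from its origin to $z_{t-1}$. If $t\ge2$, it then takes the toll path and the turn edge of $T_t$. It crosses every cell of $I_t$, eastbound if $t$ is odd and westbound otherwise, and goes from $z_t$ to its destination.

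▶ **Lemma 4.** *For a request of class $t\le L$, every cheapest path is its home route or a tour, provided that, when $t\ge2$, the turn edge of $T_t$ is unused.*

**Proof.** Every path has two private terminal edges of load zero. If it uses either terminal edge of the home route, it contains the entire home resource. It then equals the home route or costs more.

Any other path runs from $z_{t-1}$ to $z_t$ inside the row. By symmetry assume that $t$ is odd, and let $u_i$ be the $u$-vertex at the west end of $I_t$. If $t\ge3$, the path begins with the toll path of $T_t$ and must later visit $u_i$. The unused turn edge is the unique cheapest way to get there.

From $u_i$ the path enters cell $i+1$. If it left that cell at $v_i$, it could return east only through $u_i$, which it has already visited. Hence it crosses the cell to $u_{i+1}$. Repeating this argument shows that it is a tour. ◀

▶ **Lemma 5.** *If classes $1,\dots,L$ are good pools, then $\mathrm{Greedy}_0(f)$ gives their leaders tours and gives their other requests home routes.*

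**Proof.** We use induction over the arrivals. Call the routing of the leader of class $t$ *step* $t$. It occurs in window $t$, so the steps occur in order. A request of class $L+1$ has only two paths: its home route and the three-edge path through $e^*$. By the induction hypothesis, Lemmas 3 and 4 apply whenever they are needed below.

Consider a non-leader of class $r\le L$. It arrives before step $r-1$, and its switch has received only long crossings. The load of its home resource is thus the number of completed steps whose parity differs from that of $r$. All these steps have index at most $r-3$, and they are exactly the steps that have used the toll path of $T_r$. The toll path has the same load as the home resource and more edges. So the request takes its home route.

Now consider the leader of class $t$, and let $h=\lfloor t/2\rfloor$. We ignore the two terminal edges, whose cost is the same for all paths. The home resource has load $h$, so it costs at least $\mu_tw(h)$. We bound the cost of a cheapest tour in four parts.

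- For $t\ge2$, step $t-1$ did not cross $T_t$, so its toll path has load $h-1$. The toll path and the turn edge cost at most $5\mu_tw(h)/16$.
- Each toll cell $T_r$ in $I_t$ costs at most $5\mu_rw(h)$.
- Let $t<r\le L$. A request $j$ of class $r$ with $W_j<t$ has taken its home route, so its switch has $g\ge t-W_j$ in Lemma 3. Since the pool is good, $G_r$ costs at most $56M4^{r-t}\mu_rw(h)$.
- The row $G_{L+1}$ costs at most $56K\mu_{L+1}w(h)$.

By (1), the total is at most
$$\Big(\frac5{16}+57M\sum_{i\ge1}(4/\Lambda)^i\Big)\mu_tw(h)<\mu_tw(h).$$
The leader therefore takes a tour. ◀

▶ **Theorem 6.** *For all sufficiently large $n$, every regular potential $f$ and every $\delta\in[0,1/2]$, there is a unit-demand instance with $n$ vertices, $n$ edges and optimum 1 on which $\mathrm{Greedy}_\delta(f)$ has congestion $\Omega(R(\ln n,\delta))$ with probability $1-o(1)$. The asymptotic terms do not depend on $f$ or $\delta$.*

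**Proof.** The number of requests of class $L+1$ in window $L+1$ is binomial with mean at least $8B$. By Chebyshev's inequality, it is at least $B$ with probability at least $1/2$. By Lemma 1 and independence, this event occurs and all pools are good with probability at least $\frac12(\eta/8)^L=\eta^{O(B)}$.

In that case, each of these requests finds load $H$ on its home resource, by Lemmas 3 and 5. Its home route costs at least $\mu_{L+1}w(H)\ge5w(B)$. While $e^*$ has load less than $B$, its other path costs at most $3w(B)$. So $e^*$ reaches load $B$ by the end of window $L+1\le2B$.

The instance has size $\eta^{-O(B)}$ with an absolute implied constant. Lemma 2 completes the proof. ◀

## 4 A Lower Bound for Arbitrary Convex Potentials

A general potential may alternate between flat and steep stretches, and the switch needs steepness at every level that it passes. We now pass each flat stretch within a single window, using a gadget that relies on zero loads. Fix any potential, $B$ and $\eta$. The symbol $L$ is redefined in this section.

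### Construction

**Parameters.** Let $0=x_0<x_1<\dots<x_J=B$, where $x_1,\dots,x_{J-1}$ are the integers $0<x<B$ with $w(x)>64w(x-1)$. Put $L=2J-1$ and $y_s=x_{\lfloor s/2\rfloor}$ for $0\le s\le L+1$, and let $\omega_s=w(y_s)$. For $1\le s\le L$, define
$$\beta_s=y_{s+1}-y_{s-1},\qquad \rho_s=\max\{1,\,w(y_{s+1}-1)/\omega_s\},\qquad D_s=\lceil3\rho_s\rceil\le4\rho_s .$$
Then $\sum_s\beta_s\le2B$ and $\rho_s\le64^{\beta_s}$. For $1\le s<L$,
$$\omega_{s+1}\ge64\rho_s\omega_s\quad(s\text{ odd}),\qquad \omega_{s+1}=\rho_s\omega_s\quad(s\text{ even}). \tag{3}$$
Set $\lambda_L=1$ and $\beta_{L+1}=\nu_{L+1}=1$, and define downward
$$\lambda_{s-1}=(2+\beta_sD_s)\lambda_s,\qquad \nu_s=\Lambda D_s\beta_{s+1}\nu_{s+1}.$$
All these numbers are at most $\eta^{-O(B)}$. For $1\le r\le L$, *batch* $r$ consists of $\beta_r$ pools of rank $r$.

**Forks.** Each request of batch $r$ owns a *fork*. This consists of two internally disjoint paths, *sides* 0 and 1, from an entry vertex to an exit vertex. Each side has an initial edge, a final edge, and between them the following disjoint segments in any order.

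- For each $1\le s<r$, side $s\bmod2$ has a *probe* of index $s$, with $\nu_r\lambda_s$ edges.
- For each $1\le s<r$, the other side has $\beta_s$ *drains* of index $s$, each with $\nu_rD_s\lambda_s$ edges. One is reserved for each pool of batch $s$.
- Side $(r-1)\bmod2$ has a *head* of index $r$, with $\nu_r\lambda_r$ edges.

Add an edge from the last inner vertex of side 0 to the first inner vertex of side 1.

By downward induction on $s<r$, the segments of index greater than $s$ have at most $\nu_r\lambda_s$ edges in total. The segments *written by batch* $s$ are the probe of index $s$ and all segments of larger index on side $s\bmod2$. They have at most $2\nu_r\lambda_s$ edges.

**The graph.** Each pool of batch $r\ge2$ has a *toll*. This is a path consisting of one copy of each probe and two copies of the head of a fork of that batch. Place in series the forks of batches $1,\dots,L$ in this order, then all tolls, and then an edge $e^*$.

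Each request has a private origin and destination. Its *home route* goes from the origin to the first inner vertex of side 0 of its fork. It continues along side 0, the added edge and side 1, and leaves the last inner vertex of side 1 for the destination. Also join the origin to the vertex following the last fork of its batch, and join the end of $e^*$ to the destination. A path using these last two edges is a *tour*. The graph is acyclic, and the home routes are edge-disjoint.

**Loads.** A request of batch $s$ has load 1 on the following edges and load 0 elsewhere:

- in each fork of a later batch, the segments written by batch $s$ and the drain reserved for its pool;
- in each toll of a batch $r>s$, the copies of segments written by batch $s$, except the copies of the head when $r=s+1$;
- the probes and head of its own fork, and the toll of its own pool;
- the edge $e^*$, if $s$ is odd.

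The optimum is 1. A path that is neither a home route nor a tour ends with a tour's entire portion in the series. It either costs more than that tour or induces the same loads. We may thus consider only home routes and tours.

### Analysis

A request of batch $s$ crosses a later fork by one side, since using both costs more. We say that it *writes* if it uses side $s\bmod2$.

▶ **Lemma 7.** *Consider a fork of batch $r$ whose owner arrives in window $W$. Suppose that in each window $s<r$ it receives one cheapest crossing from each pool of batch $s$. Suppose that its only other load comes from the owner, who takes its home route if $W<r$. Then all crossings before the owner's arrival write, and a crossing by batch $s$ costs at most*
$$16\cdot2^{-(s-W)^+}\nu_rD_s\lambda_s\omega_s .$$
*The same holds for any initial part of such an execution.*

**Proof.** Let $N_0,N_1$ count the writes so far on the two sides. Consider a crossing by batch $s$, and put $\sigma=s\bmod2$. Counting earlier crossings gives
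$$N_\sigma\le y_{s+1}-1,\qquad N_{1-\sigma}\le y_s .$$
The reserved drain has load $N_{1-\sigma}$. So not writing costs exactly
$$\nu_rD_s\lambda_s\,w(N_{1-\sigma}). \tag{4}$$

Before the owner arrives, induction gives $N_{1-\sigma}=y_s$. The segments to be written have load $N_\sigma$, so writing costs at most $2\nu_r\lambda_s\rho_s\omega_s$. This is less than (4), and the request writes.

After the owner arrives, the probe of index $s$ has load $N_\sigma+1$. Comparing its cost with (4), the request can write only if
$$w(N_\sigma+1)\le D_s\,w(N_{1-\sigma}).$$
The count $N_{1-\sigma}$ is constant during window $s$. Hence $V=w(\max\{N_0,N_1\})$ grows by a factor of at most $D_s\le4\rho_s$ during any window $s>W$.

If $s\le W$, the cost bound follows directly from (4). Otherwise let $g=s-W\ge1$. At the end of window $W$ we have $V\le\omega_{W+1}$. At least $(g-2)/2$ of the integers $W+1,\dots,s-1$ are odd. By (3), at the start of window $s$,
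$$V\le\omega_{W+1}\prod_{t=W+1}^{s-1}4\rho_t\le4^{g-1}64^{-(g-2)/2}\omega_s=16\cdot2^{-g}\omega_s .$$
Substituting in (4) finishes the proof. ◀

▶ **Lemma 8.** *If all pools are good, then $\mathrm{Greedy}_0(f)$ gives the leaders tours and gives all other requests home routes.*

**Proof.** We again use induction over the arrivals. A non-leader of batch $r$ arrives before window $r-1$. By Lemma 7, the probes and head of its fork have the same loads as their copies in its toll. The toll has two copies of the head, so it alone costs more than the home route.

Consider a leader of batch $s\ge2$. Its probes still have the same loads as their copies. Its head has load $y_s$, whereas the copies of the head have load $y_{s-2}$. By (3), the cost of the home route exceeds that of its toll by
$$\nu_s\lambda_s(\omega_s-2\omega_{s-2})\ge\tfrac12\nu_s\lambda_s\omega_s .$$
For $s=1$ there is no toll, and the home route costs $\nu_1\lambda_1\omega_1$. So in both cases it suffices to show that the rest of a cheapest tour costs less than $\frac12\nu_s\lambda_s\omega_s$.

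Take a pool of batch $r>s$. By Lemma 7 and goodness, its forks cost at most $16M4^{r-s}\nu_rD_s\lambda_s\omega_s$. In its toll, the leader has positive load on at most $4\nu_r\lambda_s$ edges, each currently of load less than $y_{s+1}$. These cost at most $4\nu_r\lambda_s\rho_s\omega_s\le2\nu_rD_s\lambda_s\omega_s$. The edge $e^*$ costs at most $\rho_s\omega_s\le\nu_s\omega_s/\Lambda$.

The definition of the $\nu_s$ gives $D_s\beta_r\nu_r\le\nu_s\Lambda^{s-r}$. By (1), the rest of the tour costs at most
$$\Big(17M\sum_{i\ge1}(4/\Lambda)^i+\frac1\Lambda\Big)\nu_s\lambda_s\omega_s<\tfrac12\nu_s\lambda_s\omega_s. \qquad◀$$

▶ **Theorem 9.** *For all sufficiently large $n$, every potential $f$ and every $\delta\in[0,1/2]$, there is an acyclic instance with $n$ vertices, $n$ edges, loads in $\{0,1\}$ and optimum 1 on which $\mathrm{Greedy}_\delta(f)$ has congestion $\Omega(R(\ln n,\delta))$ with probability $1-o(1)$. The asymptotic terms do not depend on $f$ or $\delta$.*

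**Proof.** There are at most $2B$ pools. By Lemma 1, all are good with probability at least $(\eta/8)^{2B}$. By Lemma 8, the edge $e^*$ then has load $\sum_{s\text{ odd}}\beta_s=B$ at the end of window $L<2B$. The instance has size $\eta^{-O(B)}$, so Lemma 2 applies. ◀

## 5 A Matching Upper Bound

Here the loads $X_{i,e}$ are arbitrary nonnegative deterministic numbers. Let $OPT_p$ be the optimal $\ell_p$-norm for the full set of $k$ requests.

▶ **Lemma 10.** *Let $f(x)=(\theta+x)^p$ with $\theta\ge0$ and $p\ge1$. Apply the greedy rule, from zero loads, to $T$ requests sampled uniformly without replacement. If $s>0$ and $\sum_{t=1}^T1/(k-t+1)\le s$, then*
$$\mathbb E\|\boldsymbol\ell\|_p\le e\cdot\max\Big\{\theta m^{1/p},\ \frac{p\cdot OPT_p}{\ln(1+p/s)}\Big\}.$$
*The same bound holds with $s=1$ for $k$ requests sampled uniformly with replacement.*

**Proof.** We may assume $OPT_p>0$. Let $Y$ denote the maximum in the statement. Let $\Phi_t=\sum_ef(\ell_e)$ after $t$ requests, and define the nondecreasing function
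$$F(\Phi)=(\Phi^{1/p}+OPT_p)^p-\Phi .$$
The cost of a request is at most the current cost of its path in a fixed optimal solution. Increments of a convex function are superadditive. Together with Minkowski's inequality, this shows that the current costs of all $k$ optimal paths sum to at most $F(\Phi_{t-1})$. Therefore
$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\text{past}]\le\frac{F(\Phi_{t-1})}{k-t+1}.$$

Put $\Psi_t=\max\{\Phi_t,Y^p\}$. Then $\Psi_0=Y^p$ and $\Psi_t-\Psi_{t-1}\le\Phi_t-\Phi_{t-1}$. Moreover,
$$F(\Phi_{t-1})\le F(\Psi_{t-1})\le\big(e^{p\cdot OPT_p/Y}-1\big)\Psi_{t-1}\le\frac ps\,\Psi_{t-1}.$$
It follows that
$$\mathbb E\Psi_T\le Y^p\prod_{t=1}^T\Big(1+\frac{p/s}{k-t+1}\Big)\le(eY)^p,$$
and Jensen's inequality gives the claim. With replacement, every denominator $k-t+1$ becomes $k$. ◀

▶ **Theorem 11.** *Consider directed graphs with deterministic loads, and let $\delta\in[0,1/2]$.*

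1. *For $p\ge1$, the random-order ratio of $\mathrm{Greedy}_\delta(x^p)$ for the $\ell_p$ objective is $\Theta(R(p,\delta))$.*
2. *For congestion, the best random-order ratio of $\mathrm{Greedy}_\delta(f)$ over all potentials is $\Theta(R(\ln n,\delta))$. It is attained, up to a constant factor, by $f(x)=x^{\ln n}$.*

**Proof.** Take $f(x)=x^p$. We first recall the bound for adversarial order [2, 8]. Let $\Phi$ be the potential after a run without restart. By convexity, the cost paid by each request is at most the cost of its optimal path at the final loads. Hence $\Phi\le F(\Phi)$, which gives
$$\Phi^{1/p}\le\frac{OPT_p}{2^{1/p}-1}\le\frac{p\cdot OPT_p}{\ln2}.$$
This settles the upper bound for $\delta=0$.

For $\delta>0$, Lemma 10 applies to the requests before the restart with $s=\ln(1/\delta)$. Use it if $s\le p$, and use the adversarial bound otherwise. In both cases the expected norm is $O(R(p,\delta))\,OPT_p$. The requests after the restart form a uniformly ordered sample of size at most $\lceil k/2\rceil$. Lemma 10 applies to them with $s=1$ and gives the same bound. The triangle inequality combines the two parts.

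For $p=\ln n$ we have $m^{1/p}\le e^2$, so the $\ell_p$-norm and the congestion differ by a constant factor. This proves the upper bound in part 2, and Theorem 9 gives the lower bound.

For the lower bound in part 1, bounded $p$ is trivial. For large $p$, apply Theorem 6 with $n=\lceil e^p\rceil$. That instance has $OPT_p\le n^{1/p}=O(1)$, while the algorithm has $\|\boldsymbol\ell\|_p\ge\|\boldsymbol\ell\|_\infty=\Omega(R(p,\delta))$ with probability $1-o(1)$. ◀

▶ **Corollary 12.** *For all large $n$, there is a set of $k$ unit-demand requests with edge-disjoint paths in an $n$-vertex directed graph such that the expected congestion of $\mathrm{Greedy}_0(x^{\ln n})$ is:*

- *$\Theta(\log n)$ when the requests arrive in random order;*
- *$O(\log n/\log\log n)$ when $k$ requests are drawn from the set independently and uniformly.*

**Proof.** Take the instance of Theorem 6 with $\delta=0$. For the upper bounds, apply Theorem 11 and the last assertion of Lemma 10 with $p=\ln n$ and $\theta=0$. ◀

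## 6 Conclusion

In directed graphs, greedy routing with a convex potential needs a restart to benefit asymptotically from random order. The restart may come late. With deterministic loads and $\delta\le1/2$, the ratio $O(\log n/\log\log n)$ is achievable exactly when $\log(1/\delta)\le(\log n)^{1-\Omega(1)}$. The whole advantage is lost when $\delta\le n^{-\Omega(1)}$.

Our gadgets depend on edge directions, and we do not know whether a restart is needed in undirected graphs. We also leave open whether regularity can be removed from the unit-demand bound.
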